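# How Many Bias Queries Reveal a Multi-Valued Protected Attribute? An Exponential Barrier for Fixed Panels of Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamman, Chen and Dutta showed that model developers can reconstruct a binary protected attribute by asking an auditor for fairness metrics. On a test set of size $n$ with a minority of size $k$, they use $O(k\log(n/k))$ statistical parity queries, or $n$ queries for the absolute gap. We determine how far such guarantees extend to an attribute with $g$ values, when the auditor reports the largest absolute gap between two groups. Call a fixed list of binary classifiers *universal* if its answers determine every partition into at most $g$ groups. We prove that the smallest universal list has $\widetilde\Theta(\min\{2^g n,\,n^2\})$ models. With only $\log_2 n$ groups, no universal list does much better than testing every pair of individuals. If at most $k$ individuals lie outside the largest group and $g\le\log_2k$, the optimal size is $\widetilde\Theta(2^gk)$. We also show that $\widetilde\Theta(gn)$ queries are necessary and sufficient for a randomized non-adaptive attack, whereas an adaptive attack needs only $\widetilde\Theta(n)$. The main lower bound uses a plank-type inequality to build groups that mask two other groups in every query.

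## 1 Introduction

Institutions often withhold protected attributes from model developers but let them ask a compliance team how biased a model is. Hamman, Chen and Dutta [1] showed that the answers can give the attributes away. Their attack, Attribute-Reveal, recovers the attribute of every individual in the test set. Its models can all be chosen in advance, and one choice works for every attribute vector of the given sparsity.

These results concern two groups, and the experiments in [1] keep only two values of race. Race, age bands and their intersections have many values. A standard metric in that case is the highest group acceptance rate minus the lowest, which Fairlearn [2] reports as the demographic parity difference. For two groups it is the absolute statistical parity gap of [1, Theorem 3].

Counting suggests that more groups make little difference, since a partition into $g$ groups is described by $n\log_2g$ bits. However, an answer now depends only on the two extreme groups. *Does a nearly linear number of queries, fixed in advance, still suffice?* We show that it does not. Our contributions are as follows.

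**1. An exponential lower bound for universal attacks.** Every fixed list of binary classifiers that recovers all partitions has $\Omega(\min\{2^gk/\log k,\ k^2/\log^{10}k\})$ members (Theorem 2). In particular, $n$ queries stop being enough at $g=\log_2\log n+O(1)$. For $k\ge\log^2n$, the compressed sensing bound fails once $g-2\log_2\log n\to\infty$.

**2. A matching attack.** A list of $O(2^gk\log(gn/k))$ random classifiers is universal with probability at least $1/2$ (Theorem 1). The base $2$ is therefore sharp.

**3. The value of randomness and adaptivity.** Allowing a small failure probability on each partition reduces the dependence on $g$ from exponential to linear, and no further (Theorem 3). Adaptivity makes it at most logarithmic.

With no sparsity assumption, the bounds are as follows, up to constant factors.

| Attack | Lower bound | Upper bound |
|---|---|---|
| Universal | $\min\{2^gn/\log n,\ n^2/\log^{10}n\}$ | $\min\{2^gn\log g,\ n^2\}$ |
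| Randomized, non-adaptive | $gn/\log^2n$ | $gn\log n$ |
| Adaptive | $n/\log n$ | $n\log g$ |

**Related Works:** Signed queries on two groups amount to coin weighing, for which $\Theta(n/\log n)$ queries are optimal [3]. When the count of every group is released, one obtains the pooled data problem, which has the same order for fixed $g$ [4]. The counting argument from this literature (Lemma 1) is the only earlier lower bound that we know to apply to our problem with few groups.

The closest result is that of Alon, Beigel, Kasif, Rudich and Sudakov [5]. Learning a hidden matching non-adaptively from edge-detecting queries takes $\Theta(n^2)$ queries deterministically and $O(n\log n)$ with randomness. This resembles our problem with $g=n/2$, whereas our near-quadratic bound needs only $\log_2n$ groups. Quadratic non-adaptive bounds are also known for clustering when each query involves two individuals. See [6], which also studies queries that count the groups met by a set, and [7, 8] for several rounds. Our bounds allow arbitrary sets.

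In the fairness literature, Ferry et al. [9] use the fairness of a trained model to improve attribute reconstruction. Ajarra and Basu [10] study multi-group audits in which the model is the unknown object.

Lemma 3 is modelled on Ball's complex plank theorem [11] and on Ortega-Moreno's proof of it, which maximizes a product of linear forms [12]. We add a barrier term to keep every coordinate bounded.

## 2 Problem Setup

### 2.1 Preliminaries

The individuals of the test set are $[n]$. As in [1], the developers know their features and can choose a prediction for each. We therefore identify a binary classifier with the set $S\subseteq[n]$ that it accepts. Its *rate* on a nonempty set $G$ is $r_G(S)=|S\cap G|/|G|$.

The protected attribute is a partition $A$ of $[n]$ into groups, and $N(j)$ is the size of the group containing $j$.

**Definition 1 (Maximum Parity Gap).**
$$\Delta_A(S)=\max_{G\in A}r_G(S)-\min_{G\in A}r_G(S).$$

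Complementing $S$ does not change the gap. Neither does renaming the groups, so the goal is to recover the unlabelled partition.

For $g\ge2$ and $4\le k\le n$, let $\Pi(n,g,k)$ be the set of partitions that have between $2$ and $g$ groups, each of size at least two, and at most $k$ individuals outside a largest group. Taking $k=n$ imposes no sparsity. All implied constants are absolute, and $\widetilde\Theta$ hides powers of $\log n$.

### 2.2 Problem Statement

A *panel* is a list of models submitted together. The compliance team returns the exact gap of each. We study three quantities for the class $\Pi(n,g,k)$.

- $m_{\rm univ}$ is the least size of a *universal* panel, one that gives different answer vectors to different partitions.
- $m_{\rm rand}$ is the least size of a random panel from which each fixed partition is recovered with probability at least $2/3$.
- $m_{\rm ad}$ is defined like $m_{\rm rand}$, except that each model may depend on earlier answers.

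Clearly $m_{\rm ad}\le m_{\rm rand}\le m_{\rm univ}$.

**Lemma 1 (Counting Bound).** $m_{\rm ad}=\Omega(k/\ln k)$.

*Proof.* Consider partitions into two groups, one of which has size $k'=\lfloor k/2\rfloor$. There are at least $\frac12\binom{k}{k'}$ of them, and a model has at most $k'+1$ possible answers on them. An attack with $m$ queries therefore needs $(k'+1)^m\ge\frac13\binom k{k'}$. ∎

## 3 Revealing Many Groups With a Universal Panel

We start with a simple panel.

**Example 1 (All Pairs).** The model $\{u\}$ has gap $1/N(u)$. If $N(u)=N(v)=N$, then $\{u,v\}$ has gap $2/N$ when $u$ and $v$ share a group, and at most $1/N$ otherwise. So the singletons and pairs form a universal panel for every $g$.

With few groups, random models do much better.

**Theorem 1 (Reveal From Random Models).**
$$m_{\rm univ}\le\min\Big\{\big\lceil 2^{g+4}\,k\ln(egn/k)\big\rceil,\ \tfrac12n(n+1)\Big\}.$$

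The proof rests on the following estimate.

**Lemma 2.** If $A\ne A'$ lie in $\Pi(n,g,k)$ and $S$ is a uniformly random subset of $[n]$, then $\Pr[\Delta_A(S)\ne\Delta_{A'}(S)]\ge2^{-g-3}$.

*Proof.* Some individuals $u,v$ share a group in one partition, say $A'$, and lie in different groups $T\ni u$ and $T'\ni v$ of $A$. Assume $|T|\le|T'|$. Let $S_0=S\setminus\{u,v\}$, and consider the event
$$r_T(S_0)\ge\tfrac12,\qquad r_{T'}(S_0)<\tfrac12,\qquad r_G(S_0)\le\tfrac12\ \text{ for every other }G\in A.$$
These conditions are independent. The first has probability $\Pr[\mathrm{Bin}(|T|-1,\frac12)\ge|T|/2]\ge\frac14$, because $|T|\ge2$. Each of the others has probability at least $\frac12$. So the event has probability at least $2^{-g-1}$.

On this event, adding $u$ to $S_0$ raises the highest rate in $A$ by $1/|T|$ and leaves the lowest unchanged. Adding $v$ instead raises the highest rate by strictly less, and does not reduce the lowest. Hence $\Delta_A(S_0\cup\{u\})>\Delta_A(S_0\cup\{v\})$.

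Under $A'$ these two models have equal gaps, so at least one of them distinguishes $A$ from $A'$. Given $S_0$, that model equals $S$ with probability $\frac14$. ∎

*Proof of Theorem 1.* The class has at most $\binom nkg^k\le(egn/k)^k$ members. By Lemma 2, $m$ independent random models fail to distinguish some pair with probability at most $\frac12(egn/k)^{2k}\exp(-m2^{-g-3})$. This is at most $\frac12$ when $m$ is the first bound. The second bound is Example 1. ∎

## 4 Masking: Every Universal Panel Is Large

**Theorem 2 (Exponential Barrier).** There is an absolute constant $c>0$ such that, for all $g\ge2$ and $4\le k\le n$,
$$m_{\rm univ}\ \ge\ c\,\min\Big\{\frac{2^gk}{\ln k},\ \frac{k^2}{\ln^{10}k}\Big\}.$$

Together with Theorem 1, this gives $m_{\rm univ}=\widetilde\Theta(2^gk)$ for $g\le\log_2k$, and $m_{\rm univ}=\widetilde\Theta(\min\{2^gn,n^2\})$ for $k=n$.

The idea is to exchange two individuals between two *target* groups. A model misses the exchange if some other group has a higher rate than both targets and another has a lower rate. Small random groups have widely fluctuating rates, so $t$ of them mask the targets on all but about a $2^{-t}$ fraction of the models that accept and reject many individuals. We then build eight more groups that mask all the remaining such models, provided there are at most about $k/\log k$ of them. Nearly constant models need a separate argument.

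### 4.1 Brief Background on Sampling Without Replacement

Let $B$ be a uniformly random $b$-subset of a set $V$. Let $\rho=r_V(S)$ and $X=|S\cap B|$. Then $X$ is distributed as a sum of independent Bernoulli variables [13], with mean $b\rho$ and variance $\sigma^2=b\rho(1-\rho)\frac{|V|-b}{|V|-1}$. This gives the first three facts below.

- **(F1) Chernoff.** $\Pr[|X-b\rho|>\epsilon b\rho]\le2e^{-\epsilon^2b\rho/3}$ for $0<\epsilon\le1$. Also $\Pr[X\ge K]\le2^{-K}$ for $K\ge6b\rho$.
- **(F2) Berry–Esseen.** For $a\ge0$, both $\Pr[X\le b\rho+a]$ and $\Pr[X\ge b\rho-a]$ are at most $\frac12+(a+1)/\sigma$.
- **(F3) Fourth moment.** $\mathbb E(X-b\rho)^4\le3\sigma^4+\sigma^2$.
- **(F4) Negative association [14].** Let $X_1,\dots,X_t$ be the counts in uniformly random disjoint $b$-subsets of $V$. Then $\Pr[X_i\le x\text{ for all }i]\le\Pr[X\le x]^t$. The same holds with $\ge x$ in both events.

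### 4.2 Eight Groups Can Mask Many Models

**Lemma 3 (Plank Lemma).** Let $|Z|=z$, and let $S_1,\dots,S_M\subseteq Z$ have rates $\rho_i=r_Z(S_i)\in(0,\frac23]$. Put $v_i=\mathbf 1_{S_i}-\rho_i\mathbf 1\in\mathbb R^Z$. There are $x^1,\dots,x^4\in[-1,1]^Z$ such that, for every $i$,
$$\max_{1\le a\le4}|\langle x^a,v_i\rangle|\ \ge\ \frac z{66}\min\Big\{\rho_i,\sqrt{\rho_i/M}\Big\}.$$

*Proof.* For points $(P_j)_{j\in Z}$ in the open unit ball of $\mathbb R^3$, let $y_i=\sum_jv_{ij}P_j$ and
$$\Psi(P)=\sum_{i=1}^M\ln\|y_i\|+\frac{4M}{z}\sum_{j\in Z}\ln\big(1-\|P_j\|^2\big).$$
The function $e^\Psi$ is continuous on the product of the closed balls and vanishes on its boundary. It is not identically zero, because no $v_i$ is zero. So $\Psi$ has an interior maximizer $P$, at which every $y_i\neq0$.

The derivative of $\Psi(\lambda P)$ vanishes at $\lambda=1$, which gives
$$\sum_j\frac{\|P_j\|^2}{1-\|P_j\|^2}=\frac z8 .$$
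Hence the set $H=\{j:\|P_j\|^2>\frac12\}$ has at most $z/8$ elements.

Let $w\in\mathbb R^Z$ vanish on $H$. The function $\xi\mapsto\Psi\big((P_j+w_j\xi)_j\big)$ of $\xi\in\mathbb R^3$ has a local maximum at $0$, so its Laplacian there is at most zero. In $\mathbb R^3$,
$$\nabla^2\ln\|y\|=\frac1{\|y\|^2},\qquad \nabla^2\ln(1-\|p\|^2)=-\frac6{1-\|p\|^2}-\frac{4\|p\|^2}{(1-\|p\|^2)^2}.$$
The second expression is at least $-20$ when $\|p\|^2\le\frac12$. Therefore
$$\sum_{i=1}^M\frac{\langle v_i,w\rangle^2}{\|y_i\|^2}\le\frac{80M}z\|w\|^2. \tag{1}$$

For $a=1,2,3$, let $x^a_j$ be the $a$-th coordinate of $P_j$. Let $x^4=\mathbf 1_H$. Fix $i$.

*Case 1: $|S_i\setminus H|\ge\rho_iz/2$.* Take $w=\mathbf 1_{S_i\setminus H}$, so that $\langle v_i,w\rangle\ge\|w\|^2/3$. Keeping only the $i$-th term of (1) gives $\|y_i\|^2\ge\rho_iz^2/(1440M)$. The coordinates of $y_i$ are $\langle x^a,v_i\rangle$ for $a\le3$. Since $3\cdot1440<66^2$, one of them has absolute value at least $\frac z{66}\sqrt{\rho_i/M}$.

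*Case 2: $|S_i\cap H|>\rho_iz/2$.* Then $\langle x^4,v_i\rangle=|S_i\cap H|-\rho_i|H|\ge\frac38\rho_iz$. ∎

Random rounding turns these four vectors into eight groups.

**Lemma 4 (Masking Lemma).** There is $c_0>0$ such that the following holds for all large $z$. Let $|Z|=z$, and let $S_1,\dots,S_M$ be models with $M\le c_0z/\ln z$ and $\rho_i=r_Z(S_i)\in[(\ln z)^2/z,\frac23]$. Put $\tau_i=\sqrt{\rho_i\ln z/z}$. Then $Z$ has a partition into eight parts of size at least $z/20$ such that every $S_i$ has rate at least $\rho_i+18\tau_i$ on some part and at most $\rho_i-18\tau_i$ on another.

*Proof.* We may assume $M\ge1$. Apply Lemma 3 to the sets $S_i\cap Z$. Assign each $j\in Z$ independently to the part $(a,\pm)$ with probability $\frac18(1\pm x^a_j/2)$. Each part has expected size at least $z/16$, so all have size at least $z/20$ with probability $1-o(1)$.

For the part $G$ labelled $(a,\pm)$, let
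$$Y=\sum_{j\in G}v_{ij}=|G|\,\big(r_G(S_i)-\rho_i\big).$$
The entries of $v_i$ sum to zero, so $\mathbb EY=\pm\langle x^a,v_i\rangle/16$. The variable $Y-\mathbb EY$ is a sum of independent centred terms bounded by $1$, with total variance at most $\rho_iz$. For large $z$ we have $3\tau_i\le\rho_i$, so Bernstein's inequality gives $\Pr[|Y-\mathbb EY|>3\tau_iz]\le2z^{-3}$. Fix an outcome in which the size bounds hold and none of these $8M$ deviations occurs.

By the hypotheses,
$$\min\{\rho_i,\sqrt{\rho_i/M}\}\ge\tau_i\min\{\sqrt{\ln z},\,c_0^{-1/2}\}.$$
For small $c_0$ and large $z$, Lemma 3 therefore gives each $i$ an index $a$ with $|\langle x^a,v_i\rangle|/16\ge21\tau_iz$. One of the parts $(a,\pm)$ then has $Y\ge18\tau_iz$, and the other has $Y\le-18\tau_iz$. Dividing by $|G|\le z$ completes the proof. ∎

### 4.3 Proof of Theorem 2

Lemma 1 covers $g\le17$ and bounded $k$. So let $g\ge18$ and let $k$ be large. Set
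$$\ell=\ln k,\quad z=\lfloor k/10\rfloor,\quad b=\lfloor k/\ell^3\rfloor,\quad d=\ell^5,\quad t=\min\{g-17,\lceil\log_2k\rceil\}.$$
Note that $t\le2\ell$. Take a panel whose size $m$ is below the bound in the theorem, where $c$ is a small constant. Then
$$m\le ck^2/d^2\qquad\text{and}\qquad 2^{-t}m\le2^{17}ck/\ell. \tag{2}$$
We construct two partitions with the same answers.

Fix a set $\Omega$ of $k$ individuals. By complementing models, assume that $|S\cap\Omega|\le k/2$ for every model $S$.

**Step 1: Choose the individuals to exchange.** Call $S$ *small* if $|S\cap\Omega|\le3d$. Define the load of $j\in\Omega$ as the sum of $|S\cap\Omega|$ over the small models containing $j$. The loads sum to at most $9d^2m$. By (2), the two least loaded individuals $u,v$ have combined load at most $18ck\le z$.

We can therefore choose $W\subseteq\Omega\setminus\{u,v\}$ of size $z$ such that every small model meeting $\{u,v\}$ is disjoint from
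$$V=\Omega\setminus(W\cup\{u,v\}).$$
Here $|V|\ge0.89k$.

Call a model that is not small *thin* if $|S\cap V|<d$, and *thick* otherwise. For a thick model put
$$\rho=r_V(S)\in[d/k,\ 0.6],\qquad \delta=3\sqrt{\rho\ell/z}.$$
Then $\delta\ge1/z$ and $\delta/\rho=O(\ell^{-2})$.

**Step 2: Draw the random groups.** Choose uniformly at random the following pairwise disjoint subsets of $V$:

- $T,T',Z$, each of size $z$;
- $E_1,\dots,E_5$, each of size $\lceil\sqrt k\rceil$;
- $B_1,\dots,B_t$, each of size $b$.

Their total size is $0.3k+o(k)$. Call a thick model *covered* if its rate is above $\rho+2\delta$ on some $B_i$ and below $\rho-2\delta$ on another. We claim that the following three properties hold together with positive probability.

*(a) Every thick model has rate within $\delta$ of $\rho$ on each of $T,T',Z$.* By (F1), this fails with probability at most $6mk^{-3}=o(1)$.

*(b) Every thin model is disjoint from some $E_i$.* Given $E_1,\dots,E_{i-1}$, a thin model meets $E_i$ with probability at most $2d/\sqrt k$. So (b) fails with probability at most $m(2d/\sqrt k)^5=o(1)$.

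*(c) At most $c_0z/\ln z$ thick models are uncovered.* For a thick model, $|S\cap B_i|$ has variance $\sigma^2\ge b\rho/3\ge\ell^2/4$. Moreover,
$$2\delta b/\sigma\le6\sqrt{3b\ell/z}=O(1/\ell).$$
By (F2), (F4) and $t\le2\ell$, the model is uncovered with probability at most
$$2\big(\tfrac12+O(1/\ell)\big)^t=O(2^{-t}).$$
By (2), the expected number of uncovered models is $O(ck/\ell)$. For small $c$, Markov's inequality shows that (c) fails with probability at most $\frac12$.

Fix an outcome satisfying (a), (b) and (c).

**Step 3: Mask the uncovered models.** By (a), a thick model has rate $\hat\rho=r_Z(S)\in[\rho/2,\frac23]$. In particular,
$$\hat\rho\ge(\ln z)^2/z\qquad\text{and}\qquad 18\sqrt{\hat\rho\ln z/z}\ge3\delta,$$
where we used $\ln z\ge\ell/2$. By (c), Lemma 4 applies to the uncovered thick models. It splits $Z$ into $Z_1,\dots,Z_8$. Since $|\hat\rho-\rho|\le\delta$, each such model has rate at least $\rho+2\delta$ on one part and at most $\rho-2\delta$ on another.

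**Step 4: Compare two partitions.** The partitions $A$ and $A'$ have the following groups in common: $W$, the five $E_i$, the $t$ sets $B_i$, the eight $Z_i$, and one residual group. Their remaining groups are the targets:
$$T\cup\{u\},\ T'\cup\{v\}\ \text{ in }A,\qquad\qquad T\cup\{v\},\ T'\cup\{u\}\ \text{ in }A'.$$
The residual group holds everyone else. It contains $[n]\setminus\Omega$ and at least half of $\Omega$. Each partition has $t+17\le g$ groups, so $A$ and $A'$ are distinct members of $\Pi(n,g,k)$.

*Case 1: $S$ is small.* If $S$ avoids $\{u,v\}$, no rate changes. Otherwise $S$ avoids $T\cup T'\subseteq V$. The targets have equal size, so the exchange only interchanges their two rates.

*Case 2: $S$ is thin.* In both partitions the target rates are at most $(d+1)/z$. On the other hand $|S\cap W|>2d-2\ge d+1$, so $W$ has a higher rate. By (b), some $E_i$ has rate zero.

*Case 3: $S$ is thick.* Adding one individual to $T$ or $T'$ changes its rate by at most $1/z\le\delta$. By (a), the target rates in both partitions lie in $[\rho-2\delta,\rho+2\delta]$. By Steps 2 and 3, one common group has rate at least $\rho+2\delta$ and another has rate at most $\rho-2\delta$.

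In Cases 2 and 3 the gap is determined by the common groups alone. Hence $\Delta_A(S)=\Delta_{A'}(S)$ for every model, and the panel is not universal. ∎

**Remark 1.** The two partitions constructed above have the same group sizes, all at least $\sqrt k$. The barrier therefore persists when the sizes are public, and it does not rely on groups of constant size.

**Remark 2.** The restriction to binary predictions is necessary. Suppose that real scores are averaged and reported exactly. Choose $\epsilon_j\in(0,\frac1{2n})$ so that $1,\epsilon_1,\dots,\epsilon_n$ are linearly independent over $\mathbb Q$. Under the scores $\frac12\mathbf 1\{j=u\}+\epsilon_j$, the group of $u$ has the highest mean. Its members are exactly those $j$ for which $\epsilon_j$ has a positive coefficient in the gap. So $n$ such models suffice for every $g$.

## 5 Randomized and Adaptive Attacks

The partitions in Theorem 2 depend on the panel. If the panel is drawn after the partition is fixed, a linear dependence on $g$ remains.

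**Theorem 3 (Random Panels).** For $2\le g\le k/2$,
$$\Omega\big(gk/\ln^2k\big)\le m_{\rm rand}\le O(gn\ln n).$$

The proof is in Appendix A. Adaptivity removes this dependence almost entirely.

**Proposition 1 (Adaptive Reveal).** $m_{\rm ad}\le n(2+\lceil\log_2g\rceil)$.

*Proof.* Process the individuals in order, keeping one representative of each group found so far. For the next individual $u$, query $\{u\}$ to learn $N=N(u)$.

Let $Q$ be a set of representatives of groups of size $N$ that leaves at least one group unrepresented. The model $Q\cup\{u\}$ has gap $2/N$ if $u$ shares a group with a member of $Q$, and at most $1/N$ otherwise. Binary search with such models leaves at most one candidate representative, and one more query tests it. If no representative matches, $u$ starts a new group. ∎

## 6 Conclusion and Future Work

Under the maximum parity gap, the guarantees of [1] extend to many groups only at a price. Up to logarithmic factors, each additional group doubles the size of a universal panel, until testing all pairs becomes optimal. Random panels pay a factor of $g$.

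These are asymptotic bounds on exact reconstruction, and we have not optimized their constants. They are not privacy guarantees: Proposition 1 shows that an auditor who answers interactively still needs a defence such as differential privacy. It remains open to close the logarithmic gaps, and to determine $m_{\rm univ}$ when $k\ll n$ and $g\gg\log k$.

## A Appendix to Section 5

### A.1 Proof of the Lower Bound in Theorem 3

Let $\ell=\ln k$ and $K=\lceil6\cdot48^2\,\ell\rceil$. Lemma 1 covers $g<16K$, so assume $g\ge16K$. Put
$$b=\lceil k/g\rceil,\qquad t=\lfloor k/(2b)\rfloor,\qquad s=Kb.$$
Then $2\le b\le2k/g$, $\ k/3\le tb\le k/2$, $\ g/6\le t\le g/2$ and $2s\le k/4$.

Inside a fixed $k$-set $\Omega$, draw uniformly random disjoint groups $B_1,\dots,B_t$ of size $b$ and targets $T,T'$ of size $s$. Everyone else forms one residual group. This partition lies in $\Pi(n,g,k)$. By averaging, it suffices to consider a fixed panel and decoder that succeed with probability at least $\frac23$ on this distribution. We may assume that the panel has size $m\le k^2$, and that $\rho=r_\Omega(S)\le\frac12$ for each model.

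Call $S$ *exposed* if $|S\cap(T\cup T')|\ge2$ and some target rate lies outside $[\min_ir_{B_i}(S),\ \max_ir_{B_i}(S)]$. We claim that
$$\Pr[S\text{ is exposed}]=O(s^2/k^2). \tag{3}$$

*Case 1: $b\rho\le\frac18$.* Here $q=|S\cap\Omega|\le k/(8b)<t$, so some $B_i$ has rate zero.

If $S$ meets some $B_i$, that group has rate at least $K/s$. Exposure then requires a target count above $K$. Each target count has mean at most $K/8$, so by (F1) this has probability at most $2^{1-K}=O(k^{-2})$.

The probability that $S$ meets no $B_i$ and has two members in $T\cup T'$ is at most
$$\binom q2\Big(\frac{2s}k\Big)^2\Big(\frac23\Big)^{q-2}=O(s^2/k^2).$$

*Case 2: $b\rho>\frac18$.* The variable $Y=|S\cap B_1|-b\rho$ has variance $\sigma^2\ge b\rho/4>\frac1{32}$. By (F3), $\mathbb EY^4\le35\sigma^4$, and Hölder's inequality gives $\mathbb E|Y|\ge\sigma/6$. The positive and negative parts of $Y$ therefore each have mean at least $\sigma/12$. By the Paley–Zygmund inequality, each of the events $Y\ge\sigma/24$ and $Y\le-\sigma/24$ has probability at least $1/576$.

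Let $\eta=\frac1{48}\sqrt{\rho/b}$. By (F4), except with probability $2e^{-t/576}=O(k^{-2})$, some $B_i$ has rate at least $\rho+\eta$ and another has rate at most $\rho-\eta$. By (F1), both target rates are within $\eta$ of $\rho$ except with probability $4e^{-K/(3\cdot48^2)}\le4k^{-2}$. This proves (3).

By Markov's inequality, with probability at least $\frac34$ at most $L=O(ms^2/k^2)$ models are exposed.

Now condition on $B_1,\dots,B_t$ and on $T\cup T'$. At least $2^{s-1}$ partitions remain, all equally likely. The answer to a model that is not exposed can be computed from the conditioned data. Indeed, either the model meets $T\cup T'$ at most once and the targets play symmetric roles, or its gap is that of the non-target groups.

The answer vector is thus determined by the list of exposed models and their counts $|S\cap T|$. There are at most $(1+m(s+1))^L\le k^{3L}$ such lists of length at most $L$. Hence
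$$\tfrac23\le\tfrac14+k^{3L}\,2^{1-s}.$$
This forces $L=\Omega(s/\ell)$, and so $m=\Omega\big(k^2/(s\ell)\big)=\Omega(gk/\ell^2)$. ∎

### A.2 Proof of the Upper Bound in Theorem 3

The panel has three parts.

1. All singletons. These reveal every $N(j)$.
2. All pairs that contain one of $\lceil2g\ln n\rceil$ independent uniformly random centres.
3. For each power of two $w\le n/g$, a batch of $\lceil1024\,g^2w\ln n\rceil$ independent random sets. Each contains every individual independently with probability $p=1/(8gw)$.

Its size is $O(gn\ln n)$.

Say that $S$ *tests* a pair $u,v\in S$ if $N(u)=N(v)=N$ and
$$\sum_{j\in S\setminus\{u,v\}}\frac1{N(j)}<\frac1{2N}.$$
The developers can check this condition. When it holds, the other members of $S$ contribute less than $1/(2N)$ to every rate. So the gap is above $3/(2N)$ if $u$ and $v$ share a group, and below $3/(2N)$ otherwise.

The decoder joins the tested pairs that share a group and outputs the connected components. It never joins different groups, so it remains to show that each group $G$ becomes connected. Let $N=|G|$.

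*Case 1: $N\ge n/g$.* Except with probability $n^{-2}$, the group contains a centre. The pairs containing that centre connect it.

*Case 2: $N<n/g$.* Use the batch with $w\le N<2w$. For $u,v\in G$, the sum above has mean at most $pg\le1/(4N)$. By Markov's inequality, one random set tests this pair with probability at least $p^2/2$. These events are disjoint for different pairs in $G$.

A cut of $G$ whose smaller side has $a$ members is crossed by at least $aN/2$ pairs. None of them is tested with probability at most
$$\exp\big(-1024\,g^2w\ln n\cdot aNp^2/4\big)\le n^{-4a}.$$
There are at most $n^a$ such cuts, so $G$ is disconnected with probability at most $\sum_{a\ge1}n^{-3a}\le n^{-2}$.

A union bound over the groups shows that the attack fails with probability at most $g/n^2<\frac13$. ∎
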